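\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{\textbf{Under-sampling lets label-blind forests adapt to sparsity: sharp rates near the uniform design}}
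\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mayala, Wintenberger, Tillier and Dombry proposed Infinite Random Forests (IRFs) that are grown on under-sampled data without reading the labels and then debiased by an odds ratio. With nearest neighbor trees, they obtained the same $d$-dimensional rate as without under-sampling. We determine how far other label-blind trees can improve on this. We assume that the class probability, divided by the prevalence, is Lipschitz, lies in $[1/2,3/2]$ and depends on $k$ unknown coordinates of $[0,1]^d$, and that the design density is within $\eps\le 1/2$ of uniform. For the truncated relative squared error and fixed $d$, we find the best worst-case risk of such forests up to constant factors. The result covers every imbalance ratio and every sampling scheme from proportional to balanced. With $n_1$ minority points, a uniform design and prevalence at most $1/4$, balanced under-sampling attains the minimax rate $n_1^{-2/(k+2)}$, whereas no label-blind subsampling forest beats $n_1^{-2/(d+2)}$. For the integrated risk, the transition between these rates is governed by the rate of nonparametric uniformity testing. For the pointwise risk and $k<d$, the minimax rate requires of order $n_1$ points from each class in every tree. The worst-case gain disappears if $\eps>0$ stays fixed.
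\end{abstract}

\section{Introduction}

Consider a label $Y\in\{0,1\}$ and a covariate $X\in[0,1]^d$. We wish to estimate
\[
\mu(x):=\P(Y=1\mid X=x)
\]
from a sample in which class $1$ is rare. A common approach, used in the balanced random forests of \citet{chen}, grows each tree on a subsample where this class is over-represented.

\citet{mwtd} studied this approach for Infinite Random Forests (IRFs) whose leaves may depend on the covariates of the subsample but not on its labels. We call such forests \emph{label-blind}. They removed the bias due to under-sampling by an Importance Sampling (IS) correction and proved central limit theorems. With 1-Nearest Neighbor (1-NN) trees, both their IS estimator and the plain subsampling estimator converge at a rate close to $n^{-1/(d+2)}$. Their comparison of the two therefore concerns asymptotic variances, as does that of \citet{mstw} for centered trees.

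Other results also suggest that rebalancing leaves the exponent unchanged. \citet{hang} obtain the usual $d$-dimensional rates for under-bagged nearest neighbors under a uniform design. \citet{chatterji} and \citet{aghbalou} show that the minority count acts as the sample size. Label-blind forests, for their part, are not expected to find relevant variables. Centered forests adapt to sparsity when their splitting probabilities are chosen with the help of labels \citep{biau,klusowski}, and lower bounds for non-adaptive forests are given by \citet{linjeon} and \citet[Appendix~B]{tan}.

Our first objective is to show that under-sampling can change the exponent. The subsample is drawn according to the labels, so the density of its unlabelled covariates is the design density times an affine function of $\mu$. If the design is close to uniform, a tree can identify the relevant variables by looking for the least uniform projection of its covariates. When $\mu$ depends on $k$ coordinates and the design is uniform, this replaces $d$ by $k$ in the rate.

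Our second and main objective is a matching lower bound over \emph{all} label-blind trees. Let $p$ be the prevalence, $n_1$ the minority count, $s$ the subsample size and $q\in[p,1/2]$ the minority proportion in a subsample. Put
\begin{equation}\label{eq:param}
\delta:=\frac{q-p}{1-p},\qquad m:=\max(1,s\delta^2),\qquad r_j:=n_1^{-2/(j+2)}+s^{-2/j}.
\end{equation}
Suppose that $\mu/p$ is Lipschitz, takes values in $[1/2,3/2]$ and depends on $k$ coordinates, and that the design density is within $\eps\le1/2$ of $1$. We prove that the best worst-case risk of a label-blind IS-IRF, for the truncated relative squared error, is of order
\[
\min\Big\{r_d,\ r_k+m^{-\alpha}+\frac{\eps^2}{\delta^2}\Big\},\qquad
\alpha=\begin{cases}4/(k+4)&\text{for the integrated risk},\\ 2/(k+2)&\text{for the pointwise risk}.\end{cases}
\]
There are no logarithmic factors, and the constants do not depend on the imbalance ratio. The lower bounds for non-adaptive forests cited above do not cover this situation, because the weights of an under-sampling forest depend on the labels. To our knowledge, neither the improved exponent nor its limits were known.

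Several ingredients are borrowed. That sampling on the outcome makes the covariates informative, when their population law is restricted, is the principle of case-only studies \citep{piegorsch}. Searching for a structured projection goes back to \citet{ft}. The testing rate and the random-sign priors behind it are due to \citet{ingster}. Our pointwise selector follows \citet{gl}, and one change of measure is in the spirit of \citet{brownlow}. The comparison between a stratified and an i.i.d.\ sample is a special case of a theorem of \citet{hnw}.

Section~\ref{sec:models} describes the models and Section~\ref{sec:framework} the forests. The rates are stated in Section~\ref{sec:results}. Section~\ref{sec:nn} returns to the bagged 1-NN estimator, Section~\ref{sec:illus} works out an example, and Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:prelim}--\ref{app:cor}.

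\medskip
\noindent\textbf{Notation and shortcuts.} Constants $c,C>0$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $d$ and on the Lipschitz constant $L$, unless stated otherwise. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2([0,1]^d)$, and $|A|$ for the volume or cardinality of $A$. For $J\subset[d]:=\{1,\dots,d\}$, we put $x_J=(x_j)_{j\in J}$.

\section{The problem and the models}\label{sec:models}

\subsection{The original model}

Let $f$ be the density of $X$, let $p=\P(Y=1)$ and let $\rho:=\mu/p$, so that $\int f\rho=1$. The two class densities are
\[
f_1=f\rho,\qquad f_0=f\,\frac{1-p\rho}{1-p}.
\]
Like \citet{mwtd}, we work with given class sizes. The data $\cD$ consist of $n_0$ points with density $f_0$ and $n_1$ points with density $f_1$, all independent. We take the prevalence to be exactly $p=n_1/n$, where $n=n_0+n_1$. It may be arbitrarily small.

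\subsection{The biased model and the IS correction}

An under-sample contains $s_0$ majority and $s_1$ minority points, drawn uniformly without replacement within each class. Put $s=s_0+s_1$ and $q=s_1/s$. With $\delta$ as in \eqref{eq:param}, its average covariate density and its regression function are
\begin{equation}\label{eq:fstar}
f^*:=qf_1+(1-q)f_0=f\,(1-\delta+\delta\rho),\qquad \mu^*:=\frac{qf_1}{f^*}.
\end{equation}
Thus $\delta$ measures how strongly $\rho$ appears in the unlabelled covariates. One recovers $\mu=g(\mu^*)$ through
\[
g(z):=\frac{(1-q)pz}{q(1-p)(1-z)+(1-q)pz}.
\]

\subsection{Problem statement}

For rare events, errors should be compared with $p$. We use the loss
\[
\cL(x):=\min\Big\{1,\Big(\frac{\widehat\mu(x)-\mu(x)}{p}\Big)^2\Big\}
\]
and the risk $\int\E\,\cL(x)\,\Lambda(dx)$, in two settings.
\begin{itemize}
\item \emph{Integrated risk:} $\Lambda$ is Lebesgue measure, and we set $\alpha=4/(k+4)$.
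\item \emph{Pointwise risk:} $\Lambda$ is the point mass at some $x_0\in[0,1]^d$, and we set $\alpha=2/(k+2)$.
\end{itemize}
Our lower bounds hold a fortiori without the truncation in $\cL$. Our upper bounds hold without it if $\widehat\mu$ is replaced by $\min(\widehat\mu,2p)$. For fixed $p$, the loss is equivalent to the ordinary squared error.

\section{Framework and hypotheses}\label{sec:framework}

\subsection{Hypotheses}

Fix $1\le k\le d$, $L>0$ and $\eps\in[0,1/2]$. Let $\cP_k(\eps)$ be the set of pairs $(f,\rho)$ satisfying the following conditions.
\begin{itemize}
\item[\bf(X)] \textbf{Design:} $\|f-1\|_\infty\le\eps$.
\item[\bf(G)] \textbf{Smoothness:} $\rho$ is $L$-Lipschitz for the max-norm and $1/2\le\rho\le3/2$.
\item[\bf(S)] \textbf{Sparsity:} $\rho(x)$ depends only on $x_{J^*}$, for some $J^*\subset[d]$ with $|J^*|=k$.
\end{itemize}
We denote by $R(\widehat\mu)$ the supremum of the risk over $\cP_k(\eps)$. The following condition is in force throughout.
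\begin{itemize}
\item[\bf(U)] \textbf{Sampling:} $1\le s_0\le n_0$, $1\le s_1\le n_1$ and $p\le q\le1/2$.
\end{itemize}
These conditions give $0\le\delta<q$, $s_0/n_0\le s_1/n_1$ and $1/4\le f_0,f_1\le9/4$.

\subsection{Label-blind IRFs}

Let $(X_i,Y_i)_{i\le s}$ be the under-sample listed in uniformly random order, and let $\mathbf X=(X_1,\dots,X_s)$.

\begin{dfn}\label{def:blind}
A \emph{label-blind tree} is a predictor
\[
T(x)=\sum_{i=1}^s w_i(x;\mathbf X)\,Y_i,\qquad w_i\ge0,\qquad \sum_i w_i\le1,
\]
with measurable weights. The associated under-sampling IRF and IS-IRF are
\[
\widehat\mu^*(x):=\E[T(x)\mid\cD],\qquad \widehat\mu_{IS}(x):=g(\widehat\mu^*(x)).
\]
\end{dfn}

This includes averages over any leaf built from the covariates, with the value $0$ on an empty leaf. Independent extra randomness is covered by averaging the weights over it. The weights may depend on $k,L,\eps$ and on all the sample sizes.

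\begin{rem}\label{rem:sub}
A \emph{subsampling} IRF averages label-blind trees over all subsets of a given size, regardless of class. It is itself a label-blind tree on the whole sample. It is therefore an IS-IRF with $(s_0,s_1)=(n_0,n_1)$, for which $\delta=0$ and $g$ is the identity.
\end{rem}

\subsection{Projected dyadic trees}

Fix $b=2^{-D}$ with $D\ge0$. For $0\le l\le D$, let $A_l^J(x)$ be the set of $z\in[0,1]^d$ such that $z_J$ and $x_J$ lie in the same dyadic cube of side $2^{-l}$. For $J=\emptyset$ it is the whole cube. Write $N(A)$ for the number of $X_i$ in $A$.

\begin{dfn}
The tree $T_J(x)$ is the average label in the deepest of the cells $A_0^J(x),\dots,A_D^J(x)$ that contains at least one $X_i$.
\end{dfn}

We choose $J$ from the covariates alone, breaking ties in a fixed order. The \emph{global selector} takes the projection with the most collisions:
\begin{equation}\label{eq:global}
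\widehat J\in\argmax_{|J|=k}V_J,\qquad V_J:=\frac{1}{s^2b^k}\sum_{i\ne i'}\1\{X_{i'}\in A_D^J(X_i)\}.
\end{equation}
The \emph{local selector} compares the histograms $\widehat f_I(x):=N(A_D^I(x))/(sb^{|I|})$:
\begin{equation}\label{eq:local}
\widehat J(x)\in\argmin_{|J|=k}\ \max_{|J'|=k}\big|\widehat f_{J\cap J'}(x)-\widehat f_{J'}(x)\big|.
\end{equation}
Both $T_{\widehat J}(x)$ and $T_{\widehat J(x)}(x)$ are averages over an axis-parallel leaf chosen without the labels.

\section{Minimax properties of IRFs}\label{sec:results}

\subsection{Upper bounds}

For $h\in(0,1]$, the phrase ``at scale $h$'' means that $b$ is the power of two in $[h,2h)$.

\begin{thm}\label{th:upper}
\begin{enumerate}
\item[i)] At scale $\max\{n_1^{-1/(d+2)},s^{-1/d}\}$, the IS-IRF built on $T_{[d]}$ satisfies $R(\widehat\mu_{IS})\le Cr_d$ for both risks.
\item[ii)] Let $s\delta^2\ge1$. At scale $\max\{n_1^{-1/(k+2)},s^{-1/k},m^{-2/(k+4)}\}$, the IS-IRF with the global selector has integrated risk
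\[
R(\widehat\mu_{IS})\le C\big(r_k+m^{-4/(k+4)}+\eps^2/\delta^2\big).
\]
\item[iii)] Let $s\delta^2\ge1$. At scale $m^{-1/(k+2)}$, the IS-IRF with the local selector has pointwise risk
\[
R(\widehat\mu_{IS})\le C\big(m^{-2/(k+2)}+\eps^2/\delta^2\big).
\]
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\subsection{Lower bounds and the exact rate}

We first record the benchmark for unrestricted estimators, which follows from a standard argument.

\begin{prp}\label{prp:minimax}
For both risks, every estimator satisfies $R(\widehat\mu)\ge c\,n_1^{-2/(k+2)}$.
\end{prp}
\begin{proof}See Appendix~\ref{app:assouad}.\end{proof}

The next theorem is our main result. We read $\eps^2/\delta^2$ as $+\infty$ when $\delta=0$.

\begin{thm}\label{th:main}
Under \textbf{(U)}, for both risks over $\cP_k(\eps)$,
\[
\inf_{T}R(\widehat\mu_{IS})\ \asymp\ \min\Big\{r_d,\ r_k+m^{-\alpha}+\frac{\eps^2}{\delta^2}\Big\},
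\]
where the infimum runs over all label-blind trees.
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}; when $s\delta^2<1$, part i) suffices because $m=1$ and $r_d\le2$. The lower bound is proved in Appendix~\ref{app:mainlower}.
\end{proof}

The two terms of the minimum correspond to two strategies. A tree can localize in every coordinate and pay $r_d$. Otherwise it must decide which coordinates to ignore, and it then misses any signal that it cannot detect in its unlabelled covariates. The squared size of such a signal can be $m^{-\alpha}$ because of sampling noise, or $\eps^2/\delta^2$ because the design can mask it.

\subsection{Comparison of sampling schemes}

\begin{cor}\label{cor:sep}
The following hold for both risks.
\begin{enumerate}
\item[i)] Every label-blind subsampling IRF, with any subsample size, has $R\ge c\,n_1^{-2/(d+2)}$, even if $k=1$ and $\eps=0$.
\item[ii)] If $p\le1/4$ and $s_0=s_1=n_1$, the best label-blind IS-IRF has
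\[
R\asymp\min\big\{n_1^{-2/(d+2)},\ n_1^{-2/(k+2)}+\eps^2\big\}.
\]
No scheme satisfying \textbf{(U)} has a risk of smaller order.
\end{enumerate}
\end{cor}

\begin{cor}\label{cor:char}
Let $k<d$, and consider a sequence of problems satisfying \textbf{(U)} with $n_1\to\infty$. Here implicit constants may depend on the sequence. Some label-blind IS-IRF attains $R\lesssim n_1^{-2/(k+2)}$ if and only if $\eps\lesssim\delta\,n_1^{-1/(k+2)}$ and
\begin{enumerate}
\item[i)] for the integrated risk, $s\delta^2\gtrsim n_1^{(k+4)/(2k+4)}$ and $s\gtrsim n_1^{k/(k+2)}$;
\item[ii)] for the pointwise risk, $s_0\asymp s_1\asymp n_1$ and $q-p\gtrsim1$.
\end{enumerate}
\end{cor}
\begin{proof}Both corollaries are proved in Appendix~\ref{app:cor}.\end{proof}

Up to constant factors, pointwise optimality thus forces the subsample sizes used by \citet{chen}.

\section{Asymptotic properties of the projected bagged 1-NN}\label{sec:nn}

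\subsection{Main result}

Corollary~\ref{cor:sep} shows that the worst-case gain needs $\eps\to0$. For a fixed regression function, a fixed small $\eps$ is enough. Let $\widehat\mu^{IS}_{NN}$ be the IS-IRF whose tree returns the label of the nearest neighbor of $x$ for the max-norm on the coordinates $\widehat J$. Here $\widehat J$ is the global selector at scale $s^{-1/k}$.

\begin{cor}\label{cor:clt}
Fix $p<1/2$, $k<d$, $x\in(0,1)^d$ and $(f,\rho)\in\cP_k(\eps)$, and take $s_0=s_1$. Let $\rho_J$ be the Lebesgue average of $\rho$ over the coordinates outside $J$, and assume
\begin{equation}\label{eq:gap}
\delta\min_{|J|=k,\ J\ne J^*}\|\rho-\rho_J\|>4\eps .
\end{equation}
If $n\to\infty$ with $s/n\to0$ and $n/s^{1+2/k}\to0$, then
\[
\sqrt{\frac{2n}{s}}\big(\widehat\mu^{IS}_{NN}(x)-\mu(x)\big)\ \xrightarrow{d}\ \mathcal N\Big(0,\ \mu(x)\big(1-\mu(x)\big)\big(1-\delta+\delta\rho(x)\big)\Big).
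\]
\end{cor}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\subsection{Discussion of theoretical results}

\begin{rem}
The condition on $s$ is that of \citet{mwtd} with $d$ replaced by $k$. The rate can therefore be taken arbitrarily close to $n^{-1/(k+2)}$.
\end{rem}

\begin{rem}
The limiting variance differs from the one in their Corollary~5.11, which is of order $p^3\mu(x)$ for small $p$. Their delta method evaluates $g'$ at $\mu(x)$, whereas the under-sampling estimator converges to $\mu^*(x)$. Our factor $1-\delta+\delta\rho(x)$ is at least $1/2$. They also suggest that faster rates may occur under severe imbalance. On the classes $\cP_k(\eps)$, Proposition~\ref{prp:minimax} limits the relative risk to $n_1^{-2/(k+2)}$ for every $p$.
\end{rem}

\section{Illustration}\label{sec:illus}

Take $d=10$, $k=1$, $\eps=0$ and $n_0\ge2n_1^2$. The table gives the order of the best risk, as computed from Theorem~\ref{th:main}.

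\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Sampling scheme & order of $m$ & Integrated & Pointwise\\
\hline
Subsampling, best size & $1$ & $n_1^{-1/6}$ & $n_1^{-1/6}$\\
$s_1=n_1$, $s_0=n_1^{2}$ & $1$ & $n_1^{-1/6}$ & $n_1^{-1/6}$\\
$s_1=n_1$, $s_0=n_1^{3/2}$ & $n_1^{1/2}$ & $n_1^{-2/5}$ & $n_1^{-1/3}$\\
$s_1=s_0=n_1$ & $n_1$ & $n_1^{-2/3}$ & $n_1^{-2/3}$\\
$s_1=s_0=n_1^{5/6}$ & $n_1^{5/6}$ & $n_1^{-2/3}$ & $n_1^{-5/9}$\\
$s_1=s_0=n_1^{1/2}$ & $n_1^{1/2}$ & $n_1^{-2/5}$ & $n_1^{-1/3}$\\
\hline
\end{tabular}
\end{center}

Rows two to four show that giving each tree more data can make the best forest polynomially worse. When $s_1=n_1$ and $s_0\le n_0/2$, we have $\delta=q(1-s_0/n_0)$, so $s\delta^2\asymp n_1^2/s_0$. The extra majority points dilute the signal in \eqref{eq:fstar}, and a label-blind tree cannot tell which points to discard.

\section{Conclusion and perspectives}\label{sec:concl}

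On the classes studied here, under-sampling is the only way for information about $\mu$ to reach the leaves of a label-blind forest in a quantity that improves the rate. That quantity is $s\delta^2$, and together with $\eps/\delta$ it determines where the best rate lies between $r_k$ and $r_d$.

Our selectors use the value of $k$ and search all $k$-subsets, and we have not tracked the dependence on $d$. Growing dimension, higher smoothness and schemes with $q>1/2$ remain to be studied. Trees that read the labels, such as those of \citet{breiman}, are outside the scope of Theorem~\ref{th:main}.

\appendix

\section{Preliminary results}\label{app:prelim}

Put $\widehat u=\widehat\mu^*/q$ and $u=\mu^*/q$. Then $\widehat\mu_{IS}/p=G(\widehat u)$ and $\rho=G(u)$, where
\[
G(t)=\frac{(1-\delta)t}{1-\delta t}\quad(0\le t\le 1/q),\qquad G^{-1}(y)=\frac{y}{1-\delta+\delta y}.
\]

\begin{lem}\label{lem:loss}
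The map $G^{-1}$ is $2$-Lipschitz. Under \textbf{(G)}, the loss of $\widehat\mu_{IS}$ satisfies
\[
\tfrac12(u-\widehat u)_+\le\sqrt{\cL}\le7\,|\widehat u-u|.
\]
\end{lem}
\begin{proof}
We have $G'\ge1-\delta\ge1/2$, which gives the first claim. The left inequality follows from it and from $(u-\widehat u)_+\le u\le3/2$. The right one holds because $(G^{-1})'\ge1/7$ on $[0,5/2]$, an interval that contains $[0,\rho+1]$.
\end{proof}

The next lemma describes the labels given the pooled covariates. It holds for any positive class densities.

\begin{lem}\label{lem:post}
Let $o_i=f_1(X_i)/f_0(X_i)$, $\lambda=\max_io_i/\min_io_i$ and $\pi_i=\P(Y_i=1\mid\mathbf X)$. Then $\pi_i\le\lambda q$, and
\[
\pi_i-q=\frac{q(1-q)}{s-1}\sum_{j\ne i}\lambda_{ij}\Big(1-\frac{o_j}{o_i}\Big)\qquad\text{with }\lambda^{-4}\le\lambda_{ij}\le\lambda^4 .
\]
\end{lem}
\begin{proof}
Given $\mathbf X$, a label vector $y$ with $s_1$ ones has probability proportional to $\prod_io_i^{y_i}$. Let $\pi_{ij}=\P(Y_i=1,Y_j=0\mid\mathbf X)$. Swapping two labels gives $\pi_{ji}=\pi_{ij}o_j/o_i$. Hence $\pi_i\le\lambda\pi_j$ and $\pi_i-\pi_j=\pi_{ij}(1-o_j/o_i)$. Averaging over $j$ and using $\sum_j\pi_j=s_1$, we get
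\[
\pi_i\le\lambda q,\qquad \pi_i-q=\frac1s\sum_{j\ne i}\pi_{ij}\Big(1-\frac{o_j}{o_i}\Big).
\]
Any ordered pair is sent to any other by a permutation that moves at most four indices, so $\pi_{ij}\le\lambda^4\pi_{i'j'}$. The $\pi_{ij}$ sum to $s_0s_1$ over all ordered pairs. Each is therefore within a factor $\lambda^4$ of $s_0s_1/(s(s-1))$.
\end{proof}

\begin{lem}\label{lem:bag}
Let $F$ be a bounded function of the under-sample that is symmetric within each class. Then $\Var(\E[F\mid\cD])\le(s_1/n_1)\Var(F)$.
\end{lem}
\begin{proof}
Use the two-sample form of the decomposition of \citet{hoeffding}. If $v_{ij}$ is the variance of the component of order $(i,j)\ne(0,0)$, then
\[
\Var(F)=\sum\binom{s_0}{i}\binom{s_1}{j}v_{ij},\qquad
\Var(\E[F\mid\cD])=\sum\frac{\binom{s_0}{i}^2\binom{s_1}{j}^2}{\binom{n_0}{i}\binom{n_1}{j}}\,v_{ij}.
\]
The ratio of corresponding coefficients is at most $(s_0/n_0)^i(s_1/n_1)^j\le s_1/n_1$.
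\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

The trees used here are symmetric in the points. We may thus regard the under-sample as $s$ independent points, of which $s_y$ have density $f_y$. Recall that $\rho_J$ is the Lebesgue average of $\rho$ over the coordinates outside $J$; it is $L$-Lipschitz. Put $u_J=G^{-1}(\rho_J)$ and $t_J=T_J/q$. Let $P_J$ be the orthogonal projection onto functions that are constant on the cells $A_D^J(\cdot)$.

\subsection{A tree with fixed coordinates}

\begin{lem}\label{lem:tree}
Let $|J|=j\ge1$ and $sb^j\ge1$. For every $x$, and every function $h$ with $\|h\|=1$,
\begin{enumerate}
\item[i)] $|\E t_J(x)-u_J(x)|\le C\big(b+\eps\1\{\rho_J\not\equiv\rho\}\big)$;
\item[ii)] $\Var(t_J(x))\le C/(s_1b^j)$;
\item[iii)] $\Var\langle h,t_J\rangle\le C/(sq^2)$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $A_l=A_l^J(x)$, $A_{D+1}=\emptyset$ and $\nu_l=s2^{-lj}$, so that $\nu_l\ge2^{D-l}$. A sum $N$ of independent Bernoulli variables satisfies
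\begin{equation}\label{eq:bern}
\P(N=0)\le e^{-\E N},\qquad \E\frac1{1+N}=\int_0^1\E y^N\,dy\le\frac1{\E N}.
\end{equation}

\emph{i)} For $z\in A_l\setminus A_{l+1}$, put $b(z)=2^{-l}$. A point placed at $z$ receives the weight
\begin{equation}\label{eq:weight}
\frac{\1\{N(A_{l+1})=0\}}{1+N(A_l)},
\end{equation}
where $N$ counts the other points. Let $\bar w(z)$ be the mean of \eqref{eq:weight} when these are $s_0-1$ majority and $s_1-1$ minority points. It depends only on $z_J$.

By \eqref{eq:bern}, $sb^j\bar w\le C$ on $A_D$, and $\bar w\le Ce^{-c\nu_l}$ on $A_l\setminus A_{l+1}$ for $l<D$. Hence
\begin{equation}\label{eq:mom}
s\int\bar w(z)b(z)\,dz\le Cb+Cb\sum_{l<D}2^{D-l}\nu_le^{-c\nu_l}\le Cb,\qquad s\int\bar w\le C .
\end{equation}
Adding one more point cannot increase \eqref{eq:weight}, and changes it only if that point falls in $A_l$. This has probability at most $3b(z)$. So the true mean weight $\bar w_y(z)$ of a point of class $y$ at $z$ satisfies $|\bar w_y(z)-\bar w(z)|\le3b(z)\bar w(z)$.

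Let $\lambda=qu_J(x)\le3q/2$. The weights sum to one, so \eqref{eq:mom} gives
\[
\E T_J(x)-\lambda=(1-\lambda)s_1\!\int\bar w_1f_1-\lambda s_0\!\int\bar w_0f_0=s\int\bar w\,(qf_1-\lambda f^*)+O(qb).
\]
By \eqref{eq:fstar} and the definition of $u_J$,
\[
qf_1(z)-\lambda f^*(z)=q\big(1-\delta u_J(x)\big)f(z)\big(\rho(z)-\rho_J(x)\big),\qquad 0<1-\delta u_J(x)\le1 .
\]
Split $\rho(z)-\rho_J(x)$ into $\rho_J(z)-\rho_J(x)$ and $(\rho-\rho_J)(z)$. The first part is at most $Lb(z)$ in absolute value. For the second, $\int\bar w(\rho-\rho_J)=0$, so that $|\int\bar wf(\rho-\rho_J)|\le\eps\int\bar w$. We conclude by \eqref{eq:mom}.

\emph{ii)} Let $N_y$ count the points of class $y$ in $A_D$. Put $N=N_0+N_1$, $\nu=\E N\ge sb^j/4$ and $\lambda'=\E N_1/\nu\le9q$. On $\{N\ge\nu/2\}$ we have
\[
T_J(x)-\lambda'=\frac{(1-\lambda')N_1-\lambda'N_0}{N}.
\]
The numerator is centered and has variance at most $\lambda'\nu$. This event thus contributes at most $4\lambda'/\nu$ to $\E(T_J(x)-\lambda')^2$.

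The complementary event depends only on $\mathbf X$, and has probability at most $4/\nu$ by Chebyshev's inequality. On it we use $(T_J-\lambda')^2\le T_J+\lambda'$. Since $1/3\le f_1/f_0\le3$, Lemma~\ref{lem:post} gives $\E[T_J(x)\mid\mathbf X]\le9q$. Altogether $\Var(T_J(x))\le Cq/\nu$, and we divide by $q^2$.

\emph{iii)} Deleting point $i$ changes $T_J(x)$ by at most its weight $w_i(x)$. The Efron--Stein inequality \citep[Theorem~3.1]{blm} gives
\[
\Var\langle h,T_J\rangle\le\iint|h(x)h(x')|\,\Gamma(x,x')\,dx\,dx'\le\sup_x\int\Gamma(x,x')\,dx',
\]
where $\Gamma(x,x')=\E\sum_iw_i(x)w_i(x')$ is symmetric. If $x'\in A_D$, then $\Gamma\le\E[2/(1+N(A_D))]\le C/(sb^j)$. If $x'\in A_l\setminus A_{l+1}$ with $l<D$, the two leaves are disjoint unless $A_{l+1}^J(x)$ or $A_{l+1}^J(x')$ is empty. Hence $\Gamma\le2e^{-c\nu_l}$ there. The integral is at most $C/s+(2/s)\sum_l\nu_le^{-c\nu_l}\le C/s$.
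\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper} i)]
Take $J=[d]$, so that $\rho_J=\rho$. Lemmas~\ref{lem:loss}, \ref{lem:bag} and \ref{lem:tree} give $\E\cL(x)\le C(b^2+1/(n_1b^d))\le Cr_d$ for every $x$.
\end{proof}

\subsection{The global selector}

Let $K=b^{-k}$ and $e_J=\|f^*-P_Jf^*\|$. By \eqref{eq:fstar}, $f^*$ is uniformly within $2\eps$ of $1-\delta+\delta\rho$. Moreover $\|\rho-\rho_J\|\le\|\rho-P_J\rho\|$ and $\|\rho-P_{J^*}\rho\|\le Lb$. Therefore
\begin{equation}\label{eq:eJ}
e_J\ge\delta\|\rho-\rho_J\|-2\eps,\qquad e_{J^*}\le\delta Lb+2\eps .
\end{equation}

\begin{lem}\label{lem:select}
For $|J|=k$,
\[
\E(V_{J^*}-V_J)=e_J^2-e_{J^*}^2+O(1/s),\qquad \Var(V_{J^*}-V_J)\le C\Big(\frac{e_J^2+e_{J^*}^2}{s}+\frac K{s^2}\Big).
\]
Consequently, if $\delta>0$,
\[
\E\|\rho-\rho_{\widehat J}\|^2\le C\Big(b^2+\frac{\eps^2}{\delta^2}+\frac{\sqrt K}{s\delta^2}\Big).
\]
\end{lem}
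\begin{proof}
Let $H=P_{J^*}-P_J$, and let $H(z,z')$ be its kernel. Then $V_{J^*}-V_J=s^{-2}\sum_{i\ne i'}H(X_i,X_{i'})$, and $\iint H(z,z')^2\le4K$. Let $f_{(i)}$ be the density of point $i$, so that $\sum_if_{(i)}=sf^*$. The mean equals
\[
\langle f^*,Hf^*\rangle-s^{-2}\sum_i\langle f_{(i)},Hf_{(i)}\rangle=e_J^2-e_{J^*}^2+O(1/s).
\]
The first-order Hoeffding components are the centered versions of $2s^{-2}[H(sf^*-f_{(i)})](X_i)$. Their variances sum to at most $C(\|Hf^*\|^2/s+s^{-3})$, and $\|Hf^*\|\le e_J+e_{J^*}$. The second-order components contribute at most $CK/s^2$. This proves the variance bound.

Suppose that $e_J^2\ge2e_{J^*}^2+C_1\sqrt K/s$, with $C_1$ large. Then the mean is at least $e_J^2/2$. Since $\widehat J=J$ implies $V_{J^*}\le V_J$, Chebyshev's inequality gives
\[
e_J^2\,\P(\widehat J=J)\le C\Big(\frac1s+\frac{K}{s^2e_J^2}\Big)\le\frac{C\sqrt K}{s}.
\]
Summing over these $J$ yields $\E e_{\widehat J}^2\le2e_{J^*}^2+C\sqrt K/s$. We conclude by \eqref{eq:eJ}.
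\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper} ii)]
Write $t_{\widehat J}-u=F+F'$, where
\[
F=\sum_{|J|=k}\1\{\widehat J=J\}(t_J-\E t_J),\qquad F'=\sum_{|J|=k}\1\{\widehat J=J\}(\E t_J-u).
\]
Then $\widehat u-u=\E[F\mid\cD]+\E[F'\mid\cD]$. By Jensen's inequality, Lemma~\ref{lem:tree}~i), the Lipschitz property of $G^{-1}$ and Lemma~\ref{lem:select},
\[
\E\big\|\E[F'\mid\cD]\big\|^2\le C\big(b^2+\eps^2/\delta^2+\sqrt K/m\big).
\]
By Lemma~\ref{lem:bag} and Lemma~\ref{lem:tree}~ii),
\[
\E\big\|\E[F\mid\cD]\big\|^2\le\|\E F\|^2+\frac{s_1}{n_1}\E\|F\|^2\le\|\E F\|^2+\frac{C}{n_1b^k}.
\]
The term $\E F$ arises because the same points select $J$ and fill the leaves. For $\|h\|=1$, Lemma~\ref{lem:tree}~iii) gives
\[
\langle h,\E F\rangle=\sum_J\Cov\big(\1\{\widehat J=J\},\langle h,t_J\rangle\big)\le\frac{C}{q\sqrt s}\le\frac{C}{\sqrt m}.
\]
So $\|\E F\|^2\le C/m$. By Lemma~\ref{lem:loss}, the risk is at most
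\[
C\Big(b^2+\frac1{n_1b^k}+\frac{1}{mb^{k/2}}+\frac{\eps^2}{\delta^2}\Big).
\]
At the stated scale, the second and third terms are at most $b^2$.
\end{proof}

\subsection{The local selector}

\begin{proof}[Proof of Theorem~\ref{th:upper} iii)]
Here $m=s\delta^2\le s_1$, so $sb^k\ge1$. Fix $x$, write $\widehat J=\widehat J(x)$, and put
\[
\zeta=\max_{|I|\le k}\big|\widehat f_I(x)-\big(1-\delta+\delta P_I\rho(x)\big)\big|.
\]
Each $\widehat f_I(x)$ has mean $P_If^*(x)$ and variance at most $C/(sb^k)$. Hence $\E\zeta^2\le C(\eps^2+1/(sb^k))$.

By \textbf{(S)}, $P_{I\cap J^*}\rho=P_I\rho$ for every $I$. The criterion in \eqref{eq:local} is therefore at most $2\zeta$ at $J^*$, and so also at $\widehat J$. Taking $J'=J^*$ in the criterion gives
\[
\delta\,|P_{\widehat J}\rho(x)-P_{J^*}\rho(x)|\le4\zeta .
\]
Since $|P_J\rho-\rho_J|\le Lb$ for all $J$, we get $|\rho_{\widehat J}(x)-\rho(x)|\le2Lb+4\zeta/\delta$. Jensen's inequality and Lemmas~\ref{lem:loss} and~\ref{lem:tree} now yield
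\begin{align*}
\E\cL(x)&\le C\sum_{|J|=k}\E\big(t_J(x)-u_J(x)\big)^2+C\,\E\big(\rho_{\widehat J}(x)-\rho(x)\big)^2\\
&\le C\Big(b^2+\frac1{mb^k}+\frac{\eps^2}{\delta^2}\Big).\qedhere
\end{align*}
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Perturbations of the uniform model}

Let $\psi$ satisfy $|\psi|\le1$ and $\int\psi=0$. For $\theta\in[0,1]$ and $0<\tau\le1/8$, let $\P_\psi$ be the model with
\[
f_1=1+\tau\psi,\qquad f_0=1-\theta\tau\psi .
\]
The model $\P_0$, where $f=\rho=u=1$, belongs to $\cP_k(\eps)$. Put
\[
\beta=p-(1-p)\theta,\qquad \omega=q-(1-q)\theta,\qquad \gamma=1-\omega=(1-q)(1+\theta)\in[1/2,2].
\]
Under $\P_\psi$ we have $f=1+\beta\tau\psi$, $f^*=1+\omega\tau\psi$ and
\begin{equation}\label{eq:pert}
\rho=\frac{1+\tau\psi}{1+\beta\tau\psi}\in\Big[\frac79,\frac97\Big],\qquad u=\frac{f_1}{f^*}=1+\gamma\tau\psi+O(\tau^2).
\end{equation}
The Lipschitz constant of $\rho$ is at most $3\tau$ times that of $\psi$. Two values of $\theta$ are of particular use.
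\begin{itemize}
\item For $\theta_1=p/(1-p)$, the design is uniform: $\beta=0$ and $\omega=\delta$.
\item For $\theta_2=q/(1-q)$, the density $f^*$ is uniform: $\omega=0$ and $|\beta|\le2\delta$.
\end{itemize}

Let $\widetilde\P_\psi$ be the law of $s$ i.i.d.\ points with density $f^*$. The next lemma is a weak special case of \citet[Theorem~1.2]{hnw}. We give a short proof based on their expansion.

\begin{lem}\label{lem:iid}
The law of $\mathbf X$ under $\P_\psi$ is within total variation distance $2\tau$ of $\widetilde\P_\psi$.
\end{lem}
\begin{proof}
Let $h=(f_1-f_0)/f^*$. Then $f_y=f^*(1+(y-q)h)$, $\int hf^*=0$ and $t:=\int h^2f^*\le5\tau^2$. Write
\[
\Phi(z)=(1+(1-q)z)^{s_1}(1-qz)^{s_0}=\sum_j\phi_jz^j .
\]
Averaging over the positions of the labels, the density of $\mathbf X$ with respect to $\widetilde\P_\psi$ is
\[
\sum_{I\subset[s]}\binom{s}{|I|}^{-1}\phi_{|I|}\prod_{i\in I}h(X_i).
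\]
The products are orthogonal, so $1+\chi^2=\sum_j\binom sj^{-1}\phi_j^2t^j$. Let $Z$ be a standard complex Gaussian variable. Since $\binom sj\ge(s/j)^j\ge s^j/(e^jj!)$,
\[
1+\chi^2\le\sum_j\phi_j^2\,j!\,(et/s)^j=\E\big|\Phi\big(\sqrt{et/s}\,Z\big)\big|^2 .
\]
For real $a$ we have $|1+az|^2\le\exp(2a\,\mathrm{Re}\,z+a^2|z|^2)$. As $(1-q)s_1=qs_0$, this gives $|\Phi(z)|^2\le e^{s|z|^2/4}$. Hence $1+\chi^2\le\E e^{t|Z|^2}=1/(1-t)$ and $\chi^2\le6\tau^2$. The total variation distance is at most $\frac12\sqrt{\chi^2}$.
\end{proof}

From now on, fix a label-blind tree and let $R$ be the worst-case risk of its IS-IRF. Define the signed weights
\[
\widetilde w_i=w_i-\frac1{s-1}\sum_{j\ne i}w_j .
\]
They satisfy
\begin{equation}\label{eq:signed}
\sum_i\widetilde w_i=0,\qquad\sum_i|\widetilde w_i|\le2,\qquad|\widetilde w_i-w_i|\le\frac1{s-1}.
\end{equation}

\begin{lem}\label{lem:mean}
For every $x$,
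\[
\E_\psi\widehat u(x)\le1+\gamma\tau\,\widetilde\E_\psi\sum_i\widetilde w_i(x)\psi(X_i)+C\tau^2 .
\]
\end{lem}
\begin{proof}
In Lemma~\ref{lem:post} we have $\lambda_{ij}=1+O(\tau)$ and
\[
1-o_j/o_i=(1+\theta)\tau\big(\psi(X_i)-\psi(X_j)\big)+O(\tau^2).
\]
Thus, uniformly in $\mathbf X$,
\[
\frac{\pi_i}{q}=1+\gamma\tau\Big(\psi(X_i)-\frac1{s-1}\sum_{j\ne i}\psi(X_j)\Big)+O(\tau^2).
\]
Now use $\E_\psi\widehat u(x)=\E_\psi\sum_iw_i\pi_i/q$ and $\sum_iw_i\le1$. This gives the claim with $\E_\psi$ in place of $\widetilde\E_\psi$. By Lemma~\ref{lem:iid} and \eqref{eq:signed}, the replacement costs $O(\tau^2)$.
\end{proof}

\subsection{Bump functions}

Let $1/b$ be a positive integer. We define boxes $Q_I(x)$ for $I\subset[d]$ and, for a given $J$ with $|J|=k$, functions $\psi_1,\dots,\psi_K$ of $z_J$.

\emph{Integrated risk.} Let $Q_I(x)$ be the cell containing $x$ in the grid of mesh $b$ on the coordinates $I$, and let $K=b^{-k}$. Fix a Lipschitz function $\varphi:[0,1]^k\to[-1,1]$ that vanishes on the boundary, with $\int\varphi=0$ and $\int\varphi^2\ge1-1/(4d)$. An antisymmetric approximation of $\mathrm{sign}(z_1-1/2)$ will do. The $\psi_a$ are its rescaled copies on the $K$ cells $Q_J(\cdot)$.

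\emph{Pointwise risk.} Let $Q_I(x_0)=\{z\in[0,1]^d:\|(z-x_0)_I\|_\infty\le b\}$ and $K=1$. The tent $\varphi_r(z)=(1-\|(z-x_0)_J\|_\infty/r)_+$ has integral between $r^k/(k+1)$ and $(2r)^k/(k+1)$ for $r\le1$. Hence $c_0:=\int\varphi_{b/4}/\int\varphi_b\le1/2$. We set $\psi_1=(\varphi_{b/4}-c_0\varphi_b)/(1-c_0)$, so that $\psi_1(x_0)=1$.

For $\sigma\in\{-1,1\}^K$, put $\psi_\sigma=\sum_a\sigma_a\psi_a$. Both constructions have the following properties.
\begin{enumerate}
\item[(a)] $Q_I(x)=\bigcap_{j\in I}Q_{\{j\}}(x)$ and $|Q_I(x)|\le(2b)^{|I|}$.
\item[(b)] The sets $\{\psi_a\ne0\}$ are disjoint and have volume at most $(2b)^k$. Moreover $\int\psi_a=0$, $|\psi_a|\le1$, and $\psi_\sigma$ is $C/b$-Lipschitz.
\item[(c)] For $\Lambda$-almost every $x$ there is an index $a(x)$ such that $\psi_{a(x)}$ vanishes outside $Q_J(x)$ and all other $\psi_a$ vanish at $x$. Moreover $\int\psi_{a(x)}(x)^2\Lambda(dx)\ge1-1/(4d)$.
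\end{enumerate}
We always take $\tau=\eta b$, where $\eta\le1/8$ is a small constant depending on $d$ and $L$. The constants $C$ below do not depend on $\eta$. By \eqref{eq:pert} and (b), for small $\eta$ all the models $\P_{\psi_\sigma}$ belong to $\cP_k(\eps)$ provided that
\begin{equation}\label{eq:admissible}
\theta=\theta_1,\qquad\text{or}\qquad\theta=\theta_2\ \text{ and }\ 2\delta\tau\le\eps .
\end{equation}
We write $\E_\sigma$ for the average over uniform signs. For every $y\in(0,1]$, the interval $[y/2,y]$ contains an admissible value of $b$.

\subsection{Proof of Proposition~\ref{prp:minimax}}\label{app:assouad}

We use Assouad's method. Take $\theta=\theta_1$, so that $\rho=1+\tau\psi_\sigma$, and take $b\in[y/2,y]$ with $y=n_1^{-1/(k+2)}$. If two sign vectors differ only at $a(x)$, the Kullback--Leibler divergence between the laws of $\cD$ is at most
\[
C(n_1+n_0\theta_1^2)\tau^2b^k\le C\eta^2,
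\]
because $n_0\theta_1^2\le n_1$. For small $\eta$, their total variation distance is at most $1/2$.

The two values of $\rho(x)$ differ by $2\tau|\psi_{a(x)}(x)|$. For any estimate, the two losses therefore sum to at least $\tau^2\psi_{a(x)}(x)^2$. It follows that $\E_\sigma\E_{\psi_\sigma}\cL(x)\ge\tau^2\psi_{a(x)}(x)^2/4$. Integrating and using (c) completes the proof.\qed

\subsection{The bias of a forest that does not localize}

Let $\overline\P=\E_\sigma\widetilde\P_{\psi_\sigma}$, and write $W(x,Q)=\sum_iw_i(x)\1\{X_i\in Q\}$ for the weight given to a set $Q$. The next lemma shows that an accurate forest must put most of its weight in $Q_J(x)$. In particular, it cannot compensate by finding distant cells where the signal has the same sign.

\begin{lem}\label{lem:key}
Assume \eqref{eq:admissible} and $v:=s\omega^2\tau^2b^k\le1$. Then
\[
4\sqrt R\ge\gamma\tau\Big\{1-\frac1{4d}-\int\overline\E\,W(x,Q_J(x))\,\Lambda(dx)-C\big(b+\eta+\sqrt{v\log(2K)}\big)\Big\}.
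\]
\end{lem}
\begin{proof}
Let $B_\sigma(x)=u(x)-\E_{\psi_\sigma}\widehat u(x)$, with $u$ taken in the model $\P_{\psi_\sigma}$. Lemma~\ref{lem:loss} gives $B_\sigma(x)\le2(\E_{\psi_\sigma}\cL(x))^{1/2}$. Since $0\le1+\psi_\sigma\le2$,
\begin{equation}\label{eq:test}
\E_\sigma\int(1+\psi_\sigma(x))B_\sigma(x)\,\Lambda(dx)\le4\sqrt R .
\end{equation}
We extend $\overline\E$ to the joint law in which $\sigma$ is uniform and $\mathbf X\sim\widetilde\P_{\psi_\sigma}$. Lemma~\ref{lem:mean} and \eqref{eq:pert} give
\begin{multline}\label{eq:expand}
\E_\sigma\big[(1+\psi_\sigma(x))B_\sigma(x)\big]\\
\ge\gamma\tau\Big\{\psi_{a(x)}(x)^2-\overline\E\sum_i\widetilde w_i(x)\big(1+\psi_\sigma(x)\big)\psi_\sigma(X_i)-C\tau\Big\}.
\end{multline}

By (b), the likelihood of $\mathbf X$ factorizes as $\prod_a\prod_i(1+\omega\tau\sigma_a\psi_a(X_i))$. Given $\mathbf X$, the signs are thus independent, with
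\[
\overline\E[\sigma_a\mid\mathbf X]=\tanh Z_a,\qquad Z_a:=\sum_i\artanh\big(\omega\tau\psi_a(X_i)\big).
\]
Put $Z^*=\max_a|Z_a|$. In the product $(1+\psi_\sigma(x))\psi_\sigma(X_i)$, the same sign can appear twice only if $X_i\in Q_J(x)$. Therefore
\[
\big|\overline\E\big[(1+\psi_\sigma(x))\psi_\sigma(X_i)\mid\mathbf X\big]\big|\le\1\{X_i\in Q_J(x)\}+2Z^* .
\]
The weights are functions of $\mathbf X$. By \eqref{eq:signed}, the expectation on the right of \eqref{eq:expand} is at most
\begin{equation}\label{eq:three}
\overline\E\,W(x,Q_J(x))+\frac{\overline\E\,N(Q_J(x))}{s-1}+4\,\overline\E Z^* .
\end{equation}
The middle term is at most $Cb$.

Given $\sigma$, each $Z_a$ is a sum of $s$ i.i.d.\ terms bounded by $2\tau$. Its variance is $O(v)$. Its mean is also $O(v)$, because $\int\psi_a=0$ and $\artanh y=y+O(y^2)$. Bernstein's inequality and a union bound give
\[
\overline\E Z^*\le C\big(v+\sqrt{v\log(2K)}+\tau\log(2K)\big)\le C\big(\sqrt{v\log(2K)}+\eta\big),
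\]
where we used $v\le1$ and $b\log(2b^{-k})\le C$. Insert this and \eqref{eq:three} into \eqref{eq:expand}, integrate, and apply (c) and \eqref{eq:test}.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{th:main}}\label{app:mainlower}

Put $\Delta=\max(m^{-\alpha},\eps^2/\delta^2)$. We have $\min\{r_d,r_k+2\Delta\}\le r_k+2\min\{r_d,\Delta\}$. In view of Proposition~\ref{prp:minimax}, it is enough to prove that
\[
R\gtrsim s^{-2/k}\qquad\text{and}\qquad R\gtrsim\min\{r_d,\Delta\}.
\]

\paragraph{The first bound.}
Take any $J$, $\theta=\theta_1$, and $b\in[y/2,y]$ with $y=\eta s^{-1/k}$. Then
\[
\overline\E\,W(x,Q_J(x))\le\overline\E\,N(Q_J(x))\le2s(2b)^k\le C\eta .
\]
Also $v\le\eta^2b^2$, so $v\log(2K)\le C\eta^2$. For small $\eta$, the expression in braces in Lemma~\ref{lem:key} is at least $1/2$. Hence $R\gtrsim s^{-2/k}$.

\paragraph{The second bound.}
Let
\[
h=\min\Big\{\sqrt\Delta,\ \max\big(n_1^{-1/(d+2)},s^{-1/d}\big)\Big\},\qquad b\in[\eta h/2,\eta h].
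\]
It suffices to show that $\sqrt R\ge c\tau$. Let $\kappa(x,Q)=\E_0W(x,Q)$ be the mean weight in the uniform model. For each $x$, this is a measure of mass at most one. Write $Q(x)=Q_{[d]}(x)$. We distinguish two cases.

\medskip
\noindent\emph{Case 1: $\int\kappa(x,Q(x))\,\Lambda(dx)\ge1/2$.} Here the forest localizes in every coordinate, and we show that it fluctuates under $\P_0$.

Since $\kappa(x,Q(x))\le s(2b)^d\le sh^d/4$, we must have $h>s^{-1/d}$. Hence $h\le n_1^{-1/(d+2)}$, and $n_1\tau^2|Q(x)|\le C\eta^2$.

Fix $x$, and take $\theta=0$ and $\psi=|Q(x)|-\1_{Q(x)}$. The model $\P_\psi$ serves only as a change of measure and need not belong to $\cP_k(\eps)$. The likelihood ratio of $\cD$ has second moment
\[
(1+\tau^2\|\psi\|^2)^{n_1}\le e^{C\eta^2}\le4
\]
under $\P_0$. Likewise, as $s\omega^2=sq^2\le n_1$, we have $\chi^2(\widetilde\P_\psi\,\|\,\widetilde\P_0)\le C\eta^2$. By \eqref{eq:signed},
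\[
\sum_i\widetilde w_i(x)\psi(X_i)\le-W(x,Q(x))+\frac{N(Q(x))}{s-1}.
\]
Lemma~\ref{lem:mean} and $b\le\eta$ then give
\[
1-\E_\psi\widehat u(x)\ge\gamma\tau\{\kappa(x,Q(x))-C\eta\}.
\]
On the other hand, the Cauchy--Schwarz inequality and Lemma~\ref{lem:loss} give
\[
1-\E_\psi\widehat u(x)\le\E_\psi(1-\widehat u(x))_+\le2\big(\E_0(1-\widehat u(x))_+^2\big)^{1/2}\le4\big(\E_0\cL(x)\big)^{1/2}.
\]
Integrating in $x$ yields $4\sqrt R\ge\gamma\tau/4$ for small $\eta$.

\medskip
\noindent\emph{Case 2: $\int\kappa(x,Q(x))\,\Lambda(dx)<1/2$.} Here the forest fails to localize in some coordinate, and we hide a signal there.

By (a) and the bound on the mass of $\kappa$,
\[
1-\kappa(x,Q(x))\le\sum_{j=1}^d\big(1-\kappa(x,Q_{\{j\}}(x))\big).
\]
One of the $d$ terms therefore has integral at least $1/(2d)$. Choose a set $J$ of size $k$ that contains the corresponding index. Then
\begin{equation}\label{eq:nonlocal}
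\int\kappa(x,Q_J(x))\,\Lambda(dx)\le1-\frac1{2d}.
\end{equation}

If $\Delta=m^{-\alpha}$, take $\theta=\theta_1$. For both risks, $b^{k+2}\sqrt K=b^{2/\alpha}\le1/m$, so that $v\sqrt K\le\eta^2$. Otherwise $\Delta=\eps^2/\delta^2$, and we take $\theta=\theta_2$. Then $2\delta\tau\le\eps$ and $v=0$. In either case, \eqref{eq:admissible} holds and $v\sqrt K\le\eta^2$. In particular, $v\log(2K)\le C\eta^2$.

With $\sigma'$ an independent copy of $\sigma$,
\begin{align*}
1+\chi^2(\overline\P\,\|\,\widetilde\P_0)&=\E_{\sigma,\sigma'}\big(1+\omega^2\tau^2\langle\psi_\sigma,\psi_{\sigma'}\rangle\big)^s\\
&\le\prod_a\cosh\big(s\omega^2\tau^2\|\psi_a\|^2\big)\le e^{CKv^2}\le e^{C\eta^4}.
\end{align*}
Hence $\overline\E\,W(x,Q_J(x))\le\kappa(x,Q_J(x))+C\eta^2$. Lemma~\ref{lem:key} and \eqref{eq:nonlocal} now give
\[
4\sqrt R\ge\gamma\tau\Big(\frac1{4d}-C\eta\Big)\ge\frac{\gamma\tau}{8d}
\]
for small $\eta$. This completes the proof.\qed

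\section{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
For i), apply Theorem~\ref{th:main} with $\delta=0$, as allowed by Remark~\ref{rem:sub}. For ii), we have $1/3\le\delta\le1/2$ and $m\asymp s\asymp n_1$. Hence $r_j\asymp n_1^{-2/(j+2)}$ and $m^{-\alpha}\lesssim n_1^{-2/(k+2)}$, which gives the rate. For any other scheme, $r_j\ge n_1^{-2/(j+2)}$ and $\eps^2/\delta^2\ge\eps^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Since $k<d$, we have $r_d\,n_1^{2/(k+2)}\to\infty$. By Theorem~\ref{th:main}, the rate is attained if and only if each of $s^{-2/k}$, $m^{-\alpha}$ and $\eps^2/\delta^2$ is $\lesssim n_1^{-2/(k+2)}$. This gives i).

For the pointwise risk, the condition on $m$ reads $s\delta^2\gtrsim n_1$, and it implies the condition on $s$. Since $s\delta^2\le s_1\delta$, it holds if and only if $s_1\gtrsim n_1$ and $\delta\gtrsim1$. Finally, $\delta\asymp q-p$, and $\delta\gtrsim1$ forces $s_0\asymp s_1$.
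\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
In this proof, constants may depend on the model. By \eqref{eq:eJ} and \eqref{eq:gap}, $e_J-e_{J^*}$ is bounded below by a positive constant for all $J\ne J^*$ and large $s$. Since $K\le s$, Lemma~\ref{lem:select} and Chebyshev's inequality give $\P(\widehat J\ne J^*)=O(1/s)$.

Let $\widehat\mu^*$ be the forest before the IS correction, and let $\widehat\mu^*_\circ$ be the same forest with $\widehat J$ replaced by $J^*$. As $n/s^3\le n/s^{1+2/k}\to0$,
\[
\E|\widehat\mu^*(x)-\widehat\mu^*_\circ(x)|\le\P(\widehat J\ne J^*)=o\big(\sqrt{s/n}\big).
\]

The forest $\widehat\mu^*_\circ$ is the under-sampling bagged 1-NN estimator for the $k$-dimensional pair $(X_{J^*},Y)$. We apply to it Corollary~5.9 of \citet{mwtd}, which for $s_0=s_1$ reads as follows. Suppose that the regression function is Lipschitz, that both class densities are bounded below near $x$, and that the distance to $x$ has no atoms. If $s/n\to0$ and $n/s^{1+2/k}\to0$, then $\sqrt{2n/s}\,(\widehat\mu^*_\circ(x)-\mu^*(x))$ converges to a centered Gaussian variable with variance
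\[
V=\mu^*(1-\mu^*)\Big(\frac{(1-q)\mu^*}{1-p}+\frac{q(1-\mu^*)}{p}\Big),
\]
all functions being evaluated at $x$. The hypotheses hold by \textbf{(X)}, \textbf{(G)} and \textbf{(S)}. The same limit therefore holds for $\widehat\mu^*(x)$.

The map $g$ shifts the log-odds by a constant, so $g'(\mu^*)=\mu(1-\mu)/(\mu^*(1-\mu^*))$. With $M=1-\delta+\delta\rho(x)$, we have
\[
\mu^*=\frac{q\mu}{pM},\qquad 1-\mu^*=\frac{(1-q)(1-\mu)}{(1-p)M}.
\]
Substituting gives $g'(\mu^*)^2V=\mu(1-\mu)M$, and the delta method concludes.
\end{proof}

\end{document}
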